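# Counting Events: The Entropy Rate of Stationary, Finite, Unifilar Hidden Semi-Markov Processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** The entropy rate measures how much new information a process produces per unit time. We give a short derivation of it for any stationary process generated by a finite unifilar hidden semi-Markov model whose dwell times have densities and finite means. A trajectory's log-likelihood is a sum over events, so one first-moment count gives its mean exactly. No small-time expansion, causal-state identification, or ergodic theorem is needed. The result is Marzen and Crutchfield's entropy-rate theorem with a necessary correction: their formula omits the entropy of the emitted symbols.

## I. Introduction

Shannon showed in 1948 that a finite-state source's entropy rate is the average uncertainty of its next output given its current state [1]. Crutchfield and Young later introduced *causal states*, which retain just enough of the past to predict the future, and called their entropy the statistical complexity $C_\mu$ [2]. Both ideas were developed for discrete time. Spike trains, earthquake catalogs, and single-molecule recordings instead consist of discrete events with real-valued durations.

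For such data, Marzen and Crutchfield extended their analysis of renewal processes [3] to unifilar hidden semi-Markov models [4]. Their main result, Theorem 2 of Ref. [4], is a closed form for the entropy rate $h_\mu$. Its derivation identifies the causal states and replaces the long-time definition of $h_\mu$ by a short-time one. It then expands the entropy of a window of length $\delta$, cancels terms of order $\delta\log\delta$, estimates the effect of multiple switches, and integrates a function of the hazard rate.

Other routes are known for related processes. Point-process entropy goes back to McFadden [5], and Papangelou studied its rate through conditional intensities [6]; see Ref. [7]. Closest to the present result, Girardin and Limnios obtained the entropy rate of semi-Markov processes as part of a Shannon–McMillan–Breiman theorem [8, 9]. That is a limit theorem for individual trajectories, which is more than the rate requires. Reference [10] treats Markov chains driven by a Poisson clock, and Ref. [11] treats discrete-time hidden semi-Markov processes.

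Here, we compute the entropy of a finite window exactly, with its initial hidden state revealed, and divide by the window's length. The only limit left is that of a few explicit one-dimensional integrals. The ingredients are classical: the product form of a semi-Markov likelihood, Campbell's formula for the mean of a sum over events [7], and the device of revealing a unifilar source's initial state [12]. Our contribution is the short proof that combines them. It assumes only the setting implicit in Ref. [4]: stationarity, finitely many states and symbols, and dwell-time densities with finite means.

The formula in Ref. [4] is false as printed, since it counts the uncertainty in when a switch occurs but not in which symbol follows. We give a counterexample and prove the corrected theorem for the whole class. The corrected value is the one that Refs. [8–10] lead one to expect. (All statements about Ref. [4] refer to its April 2017 arXiv version.)

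Section II defines the processes. Section III proves the counting lemma and, as a by-product, recovers the causal states. Section IV derives the entropy rate from the lemma alone, and then shows that the short-time definition gives the same answer.

## II. Unifilar Generators and Their Stationary Processes

A *unifilar hidden semi-Markov model* has a finite set $\mathcal G$ of hidden states and a finite alphabet. In state $g$ it picks a symbol $x$ with probability $T_g^{(x)}$, displays it for an independent time $\tau>0$ with density $\phi_g$, and then moves to the state $\epsilon(g,x)$. Consecutive symbols differ, so every switch is visible. The survival function and mean dwell time are

$$
\Phi_g(\tau)=\int_\tau^\infty\phi_g(s)\,ds,\qquad \frac1{\mu_g}=\int_0^\infty\Phi_g(\tau)\,d\tau<\infty .
$$

For a state-symbol pair $e=(g,x)$, write

$$
q_e(\tau)=T_g^{(x)}\phi_g(\tau),\qquad Q_e(\tau)=T_g^{(x)}\Phi_g(\tau).
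$$

In a sum over $e$, the letter $g$ always denotes the state in $e$.

A realization divides the real line into *events* $[t_i,t_{i+1})$, numbered so that $t_0\le 0<t_1$. Event $i$ has label $e_i=(g_i,x_i)$ and duration $\tau_i=t_{i+1}-t_i$, and $g_{i+1}=\epsilon(e_i)$. It is a *stationary process generated by the model* if two conditions hold:

1. For $i\ge1$, given all earlier events, $(x_i,\tau_i)$ has density $T_{g_i}^{(x)}\phi_{g_i}(\tau)$.
2. Shifting the time origin, and renumbering, leaves the law unchanged.

Set

$$
p(g)=\Pr(g_0=g),\qquad r_g=p(g)\mu_g .
$$

Let $N$ be the number of switches in $(0,L]$. An observer of this window sees

$$
Y_L=(N;\ x_0,\dots,x_N;\ t_1,\dots,t_N).
$$

Its entropy $\mathrm H[Y_L]$ is the mean of minus the logarithm of its density, taken with respect to counting measure on the discrete entries and Lebesgue measure on the ordered times. This is the convention of Refs. [4, 5, 10]. Logarithms are natural, and $\eta(u)=-u\log u$, with $\eta(0)=0$.

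## III. Causal Architecture

We first show that events in state $g$ begin at the constant rate $r_g$. This is a case of Campbell's formula, and it is quick to prove directly.

**Lemma 1.** *For a stationary process as in Sec. II and any measurable $F\ge0$,*

$$
\mathbb E\sum_{i\in\mathbb Z}F(e_i,t_i,\tau_i)=\sum_e r_g\int_{-\infty}^{\infty}\!\int_0^\infty F(e,s,\tau)\,q_e(\tau)\,d\tau\,ds. \tag{1}
$$

**Proof.** Let $M_g(B)$ be the mean number of events in state $g$ that begin in the set $B$. By stationarity, the measure $M_g$ is translation invariant.

If $F$ vanishes for $s\le0$, conditioning each summand on the earlier events gives Eq. (1) with $M_g(ds)$ in place of $r_g\,ds$. Shifting the origin and using monotone convergence extends this to every $F\ge0$. Counting the events in state $g$ that cover time $0$ now gives

$$
p(g)=\int_{(-\infty,0]}\Phi_g(-s)\,M_g(ds).
$$

Since $\Phi_g\ge1/2$ near $0$, the measure $M_g$ is finite on an interval. Being translation invariant, it is a constant $c$ times Lebesgue measure. The last display then reads $p(g)=c/\mu_g$, so $c=r_g$. ∎

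Equation (1) also holds for signed $F$ whose positive part gives a finite value. It shows that states with $p(g)=0$ never occur, and we discard them.

Two special cases are useful. First, keep only the event that covers time $0$, and let $a=-t_0$ be its age. Then

$$
(e_0,a,t_1)\ \text{ has density }\ r_g\,q_e(a+t_1). \tag{2}
$$

Second, an event in state $g$ begins exactly when an event with $\epsilon(g',x)=g$ ends. Counting both kinds in $(0,1]$ gives

$$
p(g)\mu_g=\sum_{g',x}p(g')\mu_{g'}\,T_{g'}^{(x)}\,\delta_{g,\epsilon(g',x)} . \tag{3}
$$

This is the eigenvector equation for $p$ in Ref. [4]. Together with normalization, it determines $p$ when the chain of hidden states is irreducible.

The next proposition recovers the structural results of Ref. [4], with their "weak assumptions" made explicit. Theorem 1 below does not use it.

**Proposition 1.** *Suppose also that the observed past determines $g_0$. Then the conditional law of the future depends on the past only through $S=(g_0,x_0,a)$. Two possible values $(g,x,a)$ and $(g',x',a')$ predict the same future exactly when all of the following hold:*

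- *$x=x'$;*
- *$\Phi_g(a+\cdot)/\Phi_g(a)=\Phi_{g'}(a'+\cdot)/\Phi_{g'}(a')$;*
- *the model has the same output law when started in $\epsilon(g,x)$ as in $\epsilon(g',x')$.*

*If no two distinct values satisfy all three, then $S$ is the causal state and*

$$
C_\mu=\sum_g\eta(p(g))+\sum_g p(g)\left[\sum_x\eta\big(T_g^{(x)}\big)+\int_0^\infty\eta\big(\mu_g\Phi_g(a)\big)\,da\right].
$$

**Proof.** Place the present at a time $u>0$. Suppose the event in progress has index $i\ge1$, label $(g,x)$, and age $a$. By condition 1, given the past, the future consists of three independent pieces: the symbol $x$, a remaining time with survival function $\Phi_g(a+\cdot)/\Phi_g(a)$, and a fresh run from $\epsilon(g,x)$.

The excluded case $i=0$ has probability tending to $0$ as $u\to\infty$, while the joint law of past and future does not depend on $u$. So this description holds almost surely. Two product laws agree exactly when their factors do, which gives the criterion. Finally, Eq. (2) shows that $S$ has density $p(g)\,T_g^{(x)}\,\mu_g\Phi_g(a)$, and the chain rule gives $C_\mu$. ∎

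Coincidences between different hidden states must be excluded here, as well as those between ages within one state. Elliott, Garner, and Gu noted this restriction [13].

## IV. Informational Architecture

The entropy rate is $h_\mu=\lim_{L\to\infty}\mathrm H[Y_L]/L$.

**Theorem 1.** *Consider a stationary process generated by a finite unifilar hidden semi-Markov model whose dwell times have densities and finite means. Its entropy rate exists in $[-\infty,\infty)$ and equals*

$$
h_\mu=\sum_e r_g\int_0^\infty\eta(q_e(\tau))\,d\tau
=-\sum_g p(g)\mu_g\left[\int_0^\infty\phi_g(\tau)\log\phi_g(\tau)\,d\tau+\sum_xT_g^{(x)}\log T_g^{(x)}\right], \tag{4}
$$

*where the hidden-state distribution $p$ satisfies Eq. (3).*

**Proof.** Revealing $g_0$ adds $\mathrm H[g_0\mid Y_L]\in[0,\log|\mathcal G|]$ to the entropy, so we may work with $(g_0,Y_L)$. By unifilarity, this pair determines $e_0,\dots,e_N$. For $N\ge1$ its density is therefore

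$$
r_{g_0}Q_{e_0}(t_1)\ \cdot\ \prod_{i=1}^{N-1}q_{e_i}(\tau_i)\ \cdot\ Q_{e_N}(L-t_N).
$$

The first factor is Eq. (2) integrated over $a$. The others come from condition 1, the last event being known only to outlast the window. For $N=0$ the density is the probability $w_e=\Pr(e_0=e,\ t_1>L)$.

Take minus the logarithm and average, using Lemma 1. The middle factors belong to the events with $0<s\le L-\tau$, and the last factor to the event with $0<s\le L<s+\tau$. The first factor is the density of $(e_0,t_1)$ itself. Hence

$$
\mathrm H[g_0,Y_L]=\sum_e\left\{r_g\int_0^L(L-\tau)\,\eta(q_e)\,d\tau+\int_0^L\big[\eta(r_gQ_e)+r_g\,\eta(Q_e)\big]\,d\tau+\eta(w_e)\right\}. \tag{5}
$$

No $\infty-\infty$ arises. The functions $\eta(r_gQ_e)$ and $\eta(Q_e)$ are bounded. Also, $\log y\le y$ at $y=\exp(-\tau)/q_e(\tau)$ gives $\eta(q_e(\tau))\le\tau q_e(\tau)+\exp(-\tau)$, so the positive part of $\eta(q_e)$ is integrable.

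Divide Eq. (5) by $L$ and let $L\to\infty$. The last term vanishes because $0\le\eta(w_e)\le1$. The second vanishes because its integrand is bounded and tends to $0$ as $\tau\to\infty$. In the first, the weight $(1-\tau/L)_+$ increases to $1$. Monotone convergence, applied to the positive and negative parts of $\eta(q_e)$, gives Eq. (4). ∎

Theorem 2 of Ref. [4] is Eq. (4) without the sum over $x$. When the dwell-time entropies are finite, the two agree if and only if every state emits just one symbol. This holds, for instance, for binary alphabets, where the symbols must alternate. The term is lost in Ref. [4] at the step where a trajectory with one switch is taken to be fixed by the time of that switch. The new symbol must be specified as well.

A counterexample can be checked without Theorem 1. Take three symbols and switch at the times of a rate-one Poisson process, choosing uniformly between the other two symbols. The hidden state is the previous symbol. The model is unifilar, and it is minimal because its three states predict different next symbols. The density of $Y_L$ is $\tfrac13\,2^{-N}\exp(-L)$ and $\mathbb E N=L$, so

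$$
\mathrm H[Y_L]=\log3+(1+\log2)L .
$$

Thus $h_\mu=1+\log2$, in agreement with Eq. (4) and with Proposition 4.1 of Ref. [10]. The printed formula gives $1$. Exponential dwell times are not the cause: with any common dwell-time density of mean $1/\mu$ and finite entropy, Theorem 1 shows that the shortfall is $\mu\log2$.

Reference [4] also uses, without proof, the expression $\lim_{\delta\to0}\mathrm H[Y_\delta\mid S]/\delta$ for $h_\mu$. The same count justifies it and shows that the limit is unnecessary.

**Proposition 2.** *Under the hypotheses of Theorem 1, with $S=(g_0,x_0,a)$,*

$$
\mathrm H[Y_L\mid S]=L\,h_\mu\qquad\text{for every }L>0 .
$$

*If the observed past determines $g_0$, the same holds with $S$ replaced by that past.*

**Proof.** For every $N\ge0$, the density of $Y_L$ given $S$ is

$$
\frac{Q_{e_N}(L-t_N)}{Q_{e_0}(-t_0)}\ \prod_{i=0}^{N-1}q_{e_i}(\tau_i).
$$

The product runs over the events that end in $(0,L]$. By Lemma 1, minus its logarithm has mean $Lh_\mu$. Minus the logarithm of the ratio is $D=V_L-V_0$, where

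$$
V_0=-\log Q_{e_0}(-t_0),\qquad V_L=-\log Q_{e_N}(L-t_N).
$$

These are finite and nonnegative, and by stationarity they have the same law. So $\mathbb E D=0$ if they are integrable.

A standard truncation handles the general case. The variable $\min(V_L,k)-\min(V_0,k)$ has mean zero, and its positive and negative parts increase to those of $D$ as $k\to\infty$. Hence $\mathbb E D^+=\mathbb E D^-$, and it remains to see that this is finite. If $N=0$, then $D\ge0$. Otherwise event $0$ ends in $(0,L]$ and $D^-\le V_0\le-\log Q_{e_0}(\tau_0)$. Lemma 1 and the substitution $u=Q_e(\tau)$ give

$$
\mathbb E D^-\le L\sum_e r_g\int_0^1(-\log u)\,du<\infty .
$$

The last assertion follows from Proposition 1. ∎

## V. Conclusion

Theorem 1 rests on one count, Eq. (1), and one exact identity, Eq. (5). It requires no smoothness of the dwell-time densities, and no irreducibility or minimality of the model. The proof of the first expression in Eq. (4) never uses the factorization of $q_e$, so it also covers dwell times that depend on the emitted symbol. The argument does not give almost-sure convergence of the log-likelihood. Nor does it cover nonunifilar models, whose likelihoods are sums over hidden paths.

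The correction matters for estimation. The plug-in estimator proposed in Ref. [4], which reappears as Eq. (4) of Ref. [14], needs the additional term

$$
-\sum_g p(g)\mu_g\sum_xT_g^{(x)}\log T_g^{(x)} .
$$

This involves only quantities already estimated in solving Eq. (3), so including it requires no further data.
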